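\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb}
\usepackage[a4paper,margin=2.3cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{ques}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\bias}{bias}

\title[Exact Birkhoff--von Neumann decompositions]{Exact Birkhoff--von Neumann Decompositions and Strong Ergodicity on Measurable Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Birkhoff--von Neumann Theorem writes a doubly stochastic matrix as an average of permutations. Its analogue for couplings of probability measures is false in general, and was proved by Sudakov for couplings with a density. We replace the density by a condition on cuts. Call a coupling stable if every pair of sets with a small cut is close to a pair with zero cut. Couplings with a density are stable, and so are all strongly ergodic couplings, however singular.

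We prove that a stable coupling is exactly an average of measure-preserving bijections if and only if it is unimodular, meaning that its forward and backward kernels have the same point masses. If it is stable and both kernels are atomless, the bijections can be chosen with disjoint graphs, and to be involutions when the coupling is symmetric. Conversely, an ergodic unimodular coupling of atomless measures is strongly ergodic if and only if every unimodular coupling of the same measures that dominates it is such an average. The main tool turns approximate independence into exact independence, uniformly in the number of values of the random variable.
\end{abstract}

\maketitle

\section{Introduction}

The Birkhoff--von Neumann Theorem \cite{Bir46} is the basic integrality theorem for transportation problems: every doubly stochastic matrix is a convex combination of permutation matrices. Birkhoff's Problem~111 \cite{Bir48} asks for an infinite-dimensional version, and for countable matrices the theorem survives \cite{Rev62}. On measurable spaces the matrix becomes a coupling $\mu$ of two standard probability spaces $(J_1,\alpha)$ and $(J_2,\beta)$. A permutation becomes an isomorphism $T$ between them, represented by the coupling $\mu_T$ on its graph. The question is whether
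\begin{equation}\label{eq:mix}
\mu=\int\mu_{T_z}\dd P(z)
\end{equation}
for some probability measure $P$. We then call $\mu$ a \emph{mixture}.

One line of work studies extreme couplings, beginning with Douglas \cite{Dou64} and Lindenstrauss \cite{Lin65}. Within Lov\'asz's theory of measurable flows \cite{Lov21}, Yu, Zhang and Zhou \cite{YZZ26} showed that a transshipment is extreme exactly when its residual graph carries no reduced circulation. For doubly stochastic matrices this acyclicity forces integrality, but for measures it does not. Losert \cite{Los82} found extreme doubly stochastic measures that are not carried by countably many graphs of automorphisms. Laczkovich \cite{Lac88} and Kun \cite{Kun21} found regular bipartite graphings with no measurable perfect matching.

In the positive direction, Sudakov \cite{Sud71,Sud79} proved \eqref{eq:mix}, with disjoint graphs, when the marginals are atomless and $\mu$ has a density with respect to $\alpha\otimes\beta$. For the singular couplings that come from graphings there are weaker conclusions. Lyons and Nazarov \cite{LN11} obtain one perfect matching from expansion. P\u aunescu and R\u adulescu \cite{PR17} decompose regular graphings up to a small error. Bowen, Kun and Sabok \cite{BKS21} show that a fractional perfect matching with hyperfinite one-ended support lies in the closed convex hull of the perfect matchings.

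Our aim is the exact identity \eqref{eq:mix} without any density or bound on degrees. Write $\mu_x$ and $\mu^y$ for the conditional measures of $\mu$, and consider the cut function
\[
\kappa_\mu(A,B):=\mu(A\times B^c)+\mu(A^c\times B).
\]
We call $\mu$ \emph{stable} if pairs with a small cut are close to pairs with zero cut. For ergodic $\mu$ this is the usual notion of strong ergodicity. Stability holds if $\mu$ has a density, if $\mu$ has a spectral gap, or if $\mu$ is ergodic and not singular to $\alpha\otimes\beta$.

The main result, Theorem~\ref{thm:dec}, states that a stable coupling is a mixture if and only if it is \emph{unimodular}, that is,
\[
\mu_x(\{y\})=\mu^y(\{x\})\qquad\text{for $\mu$-almost every }(x,y).
\]
This condition is automatic when the conditional measures are atomless. For stable couplings of that kind, Theorem~\ref{thm:fac} gives more: the graphs in \eqref{eq:mix} can be chosen disjoint, so that they form a measurable $1$-factorization. If $\mu$ is also symmetric, the factors can be taken to be involutions. Sudakov's theorem is a special case, and we do not use it.

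Theorem~\ref{thm:sharp} is a converse. Let $\alpha,\beta$ be atomless and let $\mu$ be ergodic and unimodular. Then $\mu$ is strongly ergodic if and only if every unimodular coupling $\nu$ of $\alpha,\beta$ with $\mu\ll\nu$ is a mixture. In this class, strong ergodicity is therefore the weakest sufficient condition for \eqref{eq:mix} that survives the addition of edges. The theorem also gives the corresponding equivalence without ergodicity.

The difficulty lies in exactness, since approximate decompositions exist even for the examples of Laczkovich and Kun. If $(X,Y)$ has law $\mu$, a convex decomposition of $\mu$ into couplings of $\alpha,\beta$ amounts to a random variable $Z$ that is independent of $X$ and independent of $Y$. Theorem~\ref{thm:corr} shows that, for stable $\mu$, a finitely valued $Z$ that nearly has this property is close to one that has it exactly. The bound does not depend on the number of values of $Z$. We need this uniformity because that number grows as the approximation improves.

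Section~\ref{sec2} sets up couplings, cuts and colourings. Section~\ref{sec3} proves the correction theorem, and Section~\ref{sec4} proves the three results above. Section~\ref{sec5} applies them to transshipments, graphings and Markov chains.

\section{Preliminaries}\label{sec2}

\subsection{Couplings and cuts}
All spaces are standard Borel, and all sets and maps are Borel. We fix probability spaces $(J_1,\alpha)$ and $(J_2,\beta)$, possibly with atoms. After embedding them, we may assume that $J_1$ and $J_2$ are copies of $[0,1]$. Lebesgue measure is denoted by $\lambda$, and $\|\gamma\|$ is the total mass of $|\gamma|$.

\begin{defi}[Couplings]
A \emph{coupling} is a probability measure $\mu$ on $J_1\times J_2$ with marginals $\alpha$ and $\beta$. We let $(X,Y)$ have law $\mu$, fix Borel versions $\mu_x,\mu^y$ of the laws of $Y$ given $X=x$ and of $X$ given $Y=y$, and put
\[
a(x,y):=\mu_x(\{y\}),\qquad b(x,y):=\mu^y(\{x\}).
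\]
The coupling is \emph{unimodular} if $a=b$ $\mu$-a.e., and \emph{diffuse} if $a=b=0$ $\mu$-a.e. It is \emph{symmetric} if $J_1=J_2$ and $(Y,X)$ also has law $\mu$.
\end{defi}

\begin{lem}\label{lem:uni}
The unimodular couplings form a convex set. A coupling that is absolutely continuous with respect to a unimodular coupling is unimodular.
\end{lem}
\begin{proof}
Let $\mu$ be unimodular. For a.e.\ $x$ the set $\{y:a(x,y)\ne b(x,y)\}$ is $\mu_x$-null, so it contains no $y$ with $a(x,y)>0$. Together with the same statement for a.e.\ $y$, this gives $a=b$ everywhere on a product of two conull sets. That property is preserved by convex combinations and implies unimodularity. Finally, if $g\mu$ is a coupling, then its point masses are $ga$ and $gb$.
\end{proof}

\begin{defi}[Stability]
A pair $(A,B)$ with $A\subseteq J_1$ and $B\subseteq J_2$ is \emph{closed} if $\kappa_\mu(A,B)=0$. A sequence $(A_n,B_n)$ is \emph{asymptotically closed} if $\kappa_\mu(A_n,B_n)\to0$. The coupling $\mu$ is
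\begin{itemize}
\item \emph{ergodic} if $\alpha(A)\in\{0,1\}$ for every closed pair $(A,B)$;
\item \emph{stable} if for every $\delta>0$ there is $\sigma>0$ such that $\kappa_\mu(A,B)<\sigma$ implies $\alpha(A\triangle A')<\delta$ for some closed pair $(A',B')$;
\item \emph{strongly stable} if every asymptotically closed sequence has a subsequence along which $\one_{A_n}$ converges in $L^2(\alpha)$;
\item \emph{strongly ergodic} if it is ergodic and stable.
\end{itemize}
It has a \emph{spectral gap} if there is $\rho<1$ such that the correlation of $f(X)$ and $h(Y)$ is at most $\rho$ for all nonconstant $f\in L^2(\alpha)$ and $h\in L^2(\beta)$.
\end{defi}

Note that $\kappa_\mu(A,B)=\E(\one_A(X)-\one_B(Y))^2$. Hence every asymptotically closed sequence has a subsequence along which
\begin{equation}\label{eq:weak}
\one_{A_n}\to u,\quad \one_{B_n}\to v\quad\text{weakly in }L^2,\qquad u(X)=v(Y)\text{ a.s.}
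\end{equation}
Since $\|\one_{A_n}-u\|_2^2\to\int u(1-u)\dd\alpha$, the convergence is in norm exactly when $u$ is an indicator function.

\begin{lem}\label{lem:stable}
Let $\mu$ and $\nu$ be couplings.
\begin{enumerate}
\item Strong stability implies stability, and for ergodic couplings they are equivalent.
\item If $\mu$ is strongly stable and $\mu\ll\nu$, then $\nu$ is strongly stable. If $\mu$ is stable and $\mu\ll\nu\ll\mu$, then $\nu$ is stable.
\item The coupling $\mu$ is strongly stable if it has a spectral gap, if $\mu\ll\alpha\otimes\beta$, or if it is ergodic and not singular to $\alpha\otimes\beta$.
\end{enumerate}
\end{lem}
\begin{proof}
(1) If the convergence in \eqref{eq:weak} is in norm, the limit is a closed pair. This gives the first claim. If $\mu$ is ergodic and stable, a subsequence of $\one_{A_n}$ converges to $0$ or to $1$.

(2) If $\mu\ll\nu$, then closed pairs and asymptotically closed sequences for $\nu$ remain so for $\mu$.

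(3) A spectral gap gives $\kappa_\mu(A,B)\ge(1-\rho^2)\alpha(A)(1-\alpha(A))$, which settles the first case. For the others, let $\mu'$ be the absolutely continuous part of $\mu$. In \eqref{eq:weak}, the functions $\one_{A_n\times B_n^c}$ converge weak-$*$ to $u(x)(1-v(y))$ in $L^\infty(\alpha\otimes\beta)$. Thus $\int u(x)(1-v(y))\dd\mu'=0$, so $u(x)\in\{0,1\}$ $\mu'$-a.e. If $\mu'=\mu$, then $u$ is an indicator. If $\mu$ is ergodic, then $u$ is constant, and $\mu'\neq0$ forces it to be $0$ or $1$.
\end{proof}

\subsection{Mixtures and colourings}

\begin{defi}[Mixtures and factorizations]
An \emph{isomorphism} is a map $T\colon J_1\to J_2$ that sends $\alpha$ to $\beta$ and is injective on a conull set. We write $\mu_T$ for the image of $\alpha$ under $x\mapsto(x,Tx)$. A coupling is a \emph{mixture} if \eqref{eq:mix} holds for a probability measure $P$ on $[0,1]$ and a Borel map $(x,z)\mapsto T_zx$ such that $P$-a.e.\ $T_z$ is an isomorphism. Such a representation is a \emph{$1$-factorization} if $P=\lambda$ and there is $c\colon J_1\times J_2\to[0,1]$ with $c(x,T_zx)=z$ for $\alpha\otimes\lambda$-a.e.\ $(x,z)$.
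\end{defi}

In a $1$-factorization the graph of $T_z$ lies, up to a null set, in $\{c=z\}$. In Sudakov's terminology, $c$ is a common independent complement of the two coordinates.

\begin{defi}[Colourings]
A \emph{colouring} of $\mu$ is the law $\theta$ of a triple $(X,Y,Z)$ in $[0,1]^3$ such that $(X,Y)$ has law $\mu$. Denoting marginals by subscripts, put
\begin{gather*}
\bias(\theta):=\|\theta_{XZ}-\alpha\otimes\theta_Z\|+\|\theta_{YZ}-\beta\otimes\theta_Z\|,\\
D(\theta):=\E\Var(Y\mid X,Z)+\E\Var(X\mid Y,Z),\qquad D_0(\theta):=\E\Var(Z\mid X,Y).
\end{gather*}
The colouring is \emph{fair} if its bias is zero, and \emph{symmetric} if it is invariant under exchanging $X$ and $Y$. It is \emph{finite} if $Z$ takes its values in a finite set $I$ of \emph{colours}. In that case we write
\[
q_i(x,y):=\PP(Z=i\mid X=x,Y=y),\qquad p_i:=\PP(Z=i),
\]
and discard the colours with $p_i=0$.
\end{defi}

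The quantity $\E\Var(Y\mid X,Z)$ is the infimum of $\int(y-U(x,z))^2\dd\theta$ over continuous $U\colon[0,1]^2\to[0,1]$, and the other two variances have the same form. So $D$ and $D_0$ are upper semicontinuous for weak convergence and $1$-Lipschitz for $\|\cdot\|$.

\begin{lem}\label{lem:dict}
A coupling is a mixture if and only if it has a fair colouring with $D=0$. A diffuse coupling that has a fair colouring with $D=D_0=0$ has a $1$-factorization.
\end{lem}
\begin{proof}
Given \eqref{eq:mix}, let $(X,Z)$ have law $\alpha\otimes P$ and put $Y=T_ZX$. Conditionally on $Z$, the variable $Y$ has law $\beta$ and determines $X$. So the colouring is fair and $D=0$.

Conversely, $D=0$ gives Borel maps with $Y=T_ZX$ and $X=S_ZY$ a.s. If the colouring is fair, then for a.e.\ $z$ the law of $(X,Y)$ given $Z=z$ is a coupling. It equals $\mu_{T_z}$, and $S_zT_zx=x$ for a.e.\ $x$. This proves \eqref{eq:mix}.

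If also $D_0=0$, then $Z=c(X,Y)$ a.s.\ for some $c$. When $\mu$ is diffuse, $Z$ has no atom $z$, since $T_zx$ would be an atom of $\mu_x$. Replacing $Z$ by its image under its distribution function makes $P=\lambda$.
\end{proof}

\section{From approximate to exact independence}\label{sec3}

\subsection{Potentials on stable couplings}
Stability enters through the following tightness property of potentials $f(x)-h(y)$.

\begin{lem}\label{lem:tight}
Let $\mu$ be stable. For every $\delta>0$ there is $M(\delta)$ with the following property. If $f,h$ are bounded and $\E|f(X)-h(Y)|\le1$, then there are bounded $\tilde f,\tilde h$ with $\tilde f(X)-\tilde h(Y)=f(X)-h(Y)$ a.s.\ and
\[
\alpha\big(|\tilde f|>M(\delta)\big)+\beta\big(|\tilde h|>M(\delta)\big)\le\delta .
\]
\end{lem}
\begin{proof}
The events $\{X\in A'\}$, where $(A',B')$ is closed, form a $\sigma$-algebra $\mathcal I$. A conditional median of $f(X)$ given $\mathcal I$ is a.s.\ equal both to a bounded function of $X$ and to a bounded function of $Y$. Subtract these functions from $f$ and $h$ to obtain $\tilde f$ and $\tilde h$.

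Put $A_s=\{\tilde f>s\}$ and $B_s=\{\tilde h>s\}$. If $s\ge0$ and $(A',B')$ is closed, the choice of the median gives $\alpha(A'\setminus A_s)\ge\alpha(A'\cap A_s)$. Hence $\alpha(A_s\triangle A')\ge\alpha(A_s)$. Let $\sigma$ be given by stability for $\delta/8$. Since
\[
\int_{\mathbb R}\kappa_\mu(A_s,B_s)\dd s=\E|f(X)-h(Y)|\le1,
\]
some $s\in[0,2/\sigma]$ has $\kappa_\mu(A_s,B_s)<\sigma$. Therefore $\alpha(\tilde f>2/\sigma)\le\delta/8$, and the same holds for $-\tilde f$. By Markov's inequality, $\PP(|\tilde f(X)-\tilde h(Y)|>2/\delta)\le\delta/2$. Thus $M(\delta)=2/\sigma+2/\delta$ works.
\end{proof}

\subsection{Correction of colourings}

\begin{thm}[Correction Theorem]\label{thm:corr}
Let $\mu$ be stable and $0<\eta<1$. There is $\epsilon>0$, depending only on $\mu$ and $\eta$, such that for every finite colouring $\theta$ with $\bias(\theta)\le\epsilon$ there is a fair colouring $\theta'$ with
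\[
\theta'_Z=\theta_Z\qquad\text{and}\qquad\|\theta-\theta'\|\le4\eta .
\]
If $\theta$ is symmetric, then $\theta'$ can be chosen symmetric.
\end{thm}
\begin{proof}
Put $r=\lceil3/\eta\rceil$ and $K_0=3/\eta$, and define
\[
\delta_j=\frac{\eta}{3K_j},\qquad K_{j+1}=\max\Big\{K_j,\ \frac{16}{\delta_j}M(\delta_j/2)\Big\},\qquad \epsilon=\frac{\eta}{3K_r}.
\]
Suppose that $\theta$, with data $(q_i,p_i)_{i\in I}$, has bias at most $\epsilon$ and admits no $\theta'$.

\emph{Step 1: separation.}
Let $\mathcal Q$ be the set of families $(q'_i)_{i\in I}$ with $q_i'\ge0$, $\sum_iq'_i=1$ and $\sum_i\E|q_i-q_i'|\le4\eta$. It is convex and weakly compact in $L^2(\mu)^I$. Its image under
\[
q'\mapsto\big(\E[q_i'\mid X],\ \E[q_i'\mid Y]\big)_{i\in I}
\]
is therefore closed and convex in $(L^1(\alpha)\times L^1(\beta))^I$. By assumption the image misses $(p_i,p_i)_{i\in I}$. The Hahn--Banach Theorem gives bounded $f_i,h_i$ such that $F_i:=f_i(X)-h_i(Y)$ satisfy $\sum_i\E[q_i'F_i]>\sum_ip_i\E F_i$ for all $q'\in\mathcal Q$. Subtracting $\sum_kp_kF_k$ from every $F_i$ changes both sides equally. So we may assume
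\begin{equation}\label{eq:sep}
\sum_ip_iF_i=0,\qquad\text{and}\qquad\sum_i\E[q_i'F_i]>0\quad\text{for all }q'\in\mathcal Q.
\end{equation}
Let $N:=-\min_iF_i\ge0$, and let $Z^*$ be the least colour attaining the minimum. We have $\sum_ip_i|F_i|\le2N$, and the $F_i$ do not all vanish. After scaling, $\E N=1$.

\emph{Step 2: truncation at a suitable scale.}
Since $\int_0^\infty\PP(N>t)\dd t=1$, there is $j<r$ such that $K:=K_j$ and $K':=K_{j+1}$ satisfy
\begin{equation}\label{eq:scale}
\E(N-K)_+-\E(N-K')_+=\int_K^{K'}\PP(N>t)\dd t\le\eta/3 .
\end{equation}
Write $\delta=\delta_j$. If $\E|F_i|\le8/\delta$, replace $f_i,h_i$ by the functions that Lemma~\ref{lem:tight} provides after scaling, with parameter $\delta/2$. This does not change $F_i$. The other colours have total probability at most $\delta/4$, because $\sum_ip_i\E|F_i|\le2$. Consequently
\[
\chi_i:=\one\{|f_i(X)|>K'/2\}+\one\{|h_i(Y)|>K'/2\}\qquad\text{satisfy}\qquad\sum_ip_i\E\chi_i\le\delta .
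\]
Let $\tau$ be the nearest-point projection of $\mathbb R$ onto $[-K'/2,K'/2]$, and put $G_i:=\tau(f_i(X))-\tau(h_i(Y))$. Then $G_i$ lies between $0$ and $F_i$, we have $|G_i|\le K'$, and $G_i=F_i$ when $\chi_i=0$. In particular $G_i-F_i\le N$, and
\[
\sum_ip_iG_i=\sum_ip_i(G_i-F_i)\le N\min\Big\{1,\sum_ip_i\chi_i\Big\}\le K\sum_ip_i\chi_i+(N-K)_+ .
\]
Let $(X,Y,Z)$ have law $\theta$. Each of $G_Z$ and $\chi_Z$ is a bounded function of $(X,Z)$ plus a bounded function of $(Y,Z)$. The bound on the bias therefore gives
\begin{equation}\label{eq:G}
\E G_Z\le K'\epsilon+K\delta+\E(N-K)_+\le\tfrac23\eta+\E(N-K)_+,\qquad \E\chi_Z\le\delta+\epsilon .
\end{equation}

\emph{Step 3: recolouring.}
The event $W:=\{\chi_Z>0\}\cup\{N>K'\}$ has probability at most $\delta+\epsilon+1/K'\le\eta$. Put $Z_1=Z^*$ on $W$ and $Z_1=Z$ elsewhere. Then
\[
F_{Z_1}\le G_Z-(N-K')_+ .
\]
Indeed, outside $W$ both sides equal $F_Z$. On $W$ the left side is $-N$, while $G_Z\ge-\min\{N,K'\}$. By \eqref{eq:scale} and \eqref{eq:G} we get $\E F_{Z_1}\le\eta$.

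Using an independent coin, let $Z_2=Z^*$ with probability $\eta$ and $Z_2=Z_1$ otherwise. Then $\PP(Z_2\ne Z)\le2\eta$, so the conditional law of $Z_2$ given $(X,Y)$ belongs to $\mathcal Q$. However,
\[
\E F_{Z_2}\le-\eta+(1-\eta)\eta<0,
\]
which contradicts \eqref{eq:sep}.

Finally, if $\theta$ is symmetric, average $\theta'$ with its image under the exchange of $X$ and $Y$. The result is fair and is no farther from $\theta$.
\end{proof}

\section{Exact decompositions: existence and sharpness}\label{sec4}

\subsection{Colourings with small bias}
We first construct the input for Theorem~\ref{thm:corr}. Stability is not needed here. Step~1 below is a randomized form of halving by Euler partitions \cite{Gab76}; for regular graphings, approximate decompositions are due to \cite{PR17}.

\begin{prop}\label{prop:approx}
Let $\mu$ be unimodular and $\epsilon>0$. Then $\mu$ has a finite colouring $\theta$ with $\bias(\theta)\le\epsilon$ and $D(\theta)\le\epsilon$. If $\mu$ is symmetric and diffuse, then $\theta$ can be chosen symmetric.
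\end{prop}
\begin{proof}
Fix $0<\delta<1$. Put $E_1=\{a=b>0\}$ and $E_0=\{a=b=0\}$, so that $\mu(E_0\cup E_1)=1$. A \emph{labelling} assigns a number in $[0,1]$ to each vertex of $V=J_1\sqcup J_2$. The rules below are Borel, are defined for every labelling, and read finitely many labels for each decision. In Steps~1 and~2, probabilities refer to independent uniform labels. From one label we extract as many independent random variables as needed.

\emph{Step 1: a matching on the atoms.}
Let $H$ be the bipartite multigraph on $V$ with $\lfloor2^ka(x,y)\rfloor$ edges between $x$ and $y$ for $(x,y)\in E_1$. Since $a=b$ on $E_1$, the degrees on both sides are at most $2^k$. Fix a Borel linear order on the edges. The coins of an edge are taken from the label of its end in $J_1$.

Perform the following round $k$ times, with fresh coins. At each vertex, pair the remaining edges in order, leaving at most one unpaired. Following the pairs splits the edges into \emph{chains}, which are paths or even cycles. Delete each edge with probability $\rho$, and then delete each resulting chain with more than $2L$ edges. In every other chain keep one of the two alternating classes, chosen by a fair coin of its least edge. One class is empty if the chain is a single edge.

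At most one edge of each pair survives a round, so the final set $\mathcal M$ is a matching. Given the earlier rounds, an edge survives a round with probability between $(1-\rho')/2$ and $1/2$, where $\rho'=\rho+2(1-\rho)^L$. This is because an edge in a long chain has $L$ consecutive undeleted edges on one of its sides. So, when $\rho'\le1$, the probability $w(x,y)$ that $\mathcal M$ matches $x$ to $y$ satisfies
\[
(1-\rho')^k\,2^{-k}\lfloor2^ka\rfloor\le w\le a\qquad\text{on }E_1.
\]
Choose $k$, then $\rho$, then $L$ so that $\int_{E_1}(1-w/a)\dd\mu\le\delta$.

\emph{Step 2: targets for unmatched vertices.}
Partition $[0,1]$ into intervals $I_1,\dots,I_m$ of length at most $\delta$, and let $\iota(x)$ be the index of the interval containing $x$. Put
\[
\pi_x(j)=\mu_x\{y\in I_j:(x,y)\in E_0\},\qquad \pi_y(j)=\mu^y\{x\in I_j:(x,y)\in E_0\}.
\]
Since $w\le a=b$ on $E_1$, a vertex $v$ is unmatched with probability $u_v\ge\sum_j\pi_v(j)$. An unmatched vertex with $u_v>0$ chooses the target $t(v)=j$ with probability $\pi_v(j)/u_v$, using fresh randomness. In all remaining cases $t(v)=0$. Thus $\PP(t(v)=j)=\pi_v(j)$ for $j\geq 1$.

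Both $\pi_x(\iota(y))$ and $\pi_y(\iota(x))$ are positive $\mu$-a.e.\ on $E_0$. Let $E'\subseteq E_0$ be the set where both are at least $\gamma$, with $\gamma>0$ so small that $\mu(E_0\setminus E')\le\delta$. On $E'$ define
\[
s(x,y)=\frac{\one\{t(x)=\iota(y)\}}{\pi_x(\iota(y))},\qquad s'(x,y)=\frac{\one\{t(y)=\iota(x)\}}{\pi_y(\iota(x))}.
\]
Each has mean $1$. Put $g=ss'$ on $E'$, put $g=\one\{\mathcal M\text{ matches }x\text{ to }y\}/a$ on $E_1$, and put $g=0$ elsewhere. Then $g$ is bounded. Writing $E'_x$ for the section of $E'$, we have for every labelling
\begin{equation}\label{eq:phi}
\int g\dd\mu_x=\phi(x)+\int_{E'_x}s(s'-1)\dd\mu_x,\qquad \phi(x):=\one\{x\text{ is matched}\}+\int_{E'_x}s\dd\mu_x\le1 .
\end{equation}

\emph{Step 3: finitely many labels.}
Split each of $J_1,J_2$ into $2^n$ dyadic intervals. Give these intervals independent uniform labels, and let each vertex inherit the label of its interval. Denote the expectation by $\E_n$. Any fixed finite set of vertices has independent labels once $n$ is large.

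The components of $H$ are countable, and $\mu_x$ has no atoms in $E'_x$. So for $\mu_x\otimes\mu_x$-a.e.\ $(y,y')\in(E_x')^2$, the vertices $x,y,y'$ lie in different components, and their targets are independent for large $n$. It follows that $\E_ng\to1$ a.e.\ on $E'$. It also follows that the values of $s(s'-1)$ at $(x,y)$ and at $(x,y')$ are eventually orthogonal. Moreover, $\E_ng\to w/a$ on $E_1$. By bounded convergence, for large $n$,
\[
\int|\E_ng-1|\dd\mu\le3\delta,\qquad\int\E_n\Big(\int_{E_x'}s(s'-1)\dd\mu_x\Big)^2\dd\alpha(x)\le\delta^2 .
\]
Now \eqref{eq:phi} gives $\int\E_n(1-\phi)\dd\alpha\le4\delta$, and hence
\begin{equation}\label{eq:marg}
\int\E_n\Big|\int g\dd\mu_x-1\Big|\dd\alpha(x)\le5\delta .
\end{equation}
The same argument applies on the side of $J_2$, because $a=b$ on $E_1$. Fix an $n$ that works for both sides.

\emph{Step 4: the colouring.}
Encode the finitely many labels by a uniform $z\in[0,1]$, and put $\bar g=\E_ng$. Let $\theta$ have density $g/\bar g$ with respect to $\mu\otimes\lambda$, with density $1$ where $\bar g=0$. This is a colouring of $\mu$ within $3\delta$ of the measure $g\cdot(\mu\otimes\lambda)$. By \eqref{eq:marg}, $\|\theta_{XZ}-\alpha\otimes\lambda\|\le8\delta$, and likewise for $Y$. So $\bias(\theta)\le32\delta$.

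Where $g>0$, the pair $(x,z)$ determines $y$ to within $\delta$, through the partner or the target of $x$. Likewise $(y,z)$ determines $x$ to within $\delta$. Since $\theta(g=0)\le3\delta$, we get $D(\theta)\le8\delta$. Finally, round $Z$ down to a multiple of $2^{-\ell}$. This does not increase the bias, and $D$ tends to its old value as $\ell\to\infty$ by martingale convergence. Taking $\delta$ small proves the first claim.

If $\mu$ is symmetric and diffuse, take $\mu^y=\mu_y$, let $H$ have no edges, and give the two copies of each point the same label. Distinct points $x,y,y'$ still have independent labels for large $n$. The proof goes through unchanged, and $g$ is symmetric in $x$ and $y$.
\end{proof}

\subsection{Mixtures and $1$-factorizations}

\begin{thm}[Decomposition Theorem]\label{thm:dec}
A stable coupling is a mixture if and only if it is unimodular.
\end{thm}
\begin{proof}
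\emph{Necessity.} Take a fair colouring with $Y=T_ZX$ and $X=S_ZY$, and let $P$ be the law of $Z$. For a.e.\ $x$, the measure $\mu_x$ is the image of $P$ under $z\mapsto T_zx$, and $S_zT_zx=x$ for a.e.\ $z$. For such $x$ and every $y$,
\[
a(x,y)=P\{z:T_zx=y,\ S_zy=x\}.
\]
In the same way, the right side equals $b(x,y)$ for a.e.\ $y$ and every $x$.

\emph{Sufficiency.} Let $\mathcal F$ be the set of fair colourings of $\mu$, with the weak topology. It contains the colourings with constant $Z$. It is compact and metrizable, since independence passes to weak limits. Let $\mathcal F_0$ consist of the finite fair colourings for which every $q_i$ is everywhere positive. Then $\mathcal F_0$ is dense in $\mathcal F$: round $Z$ to a fine grid, and replace $q_i$ by $(1-t)q_i+tp_i$ with $t>0$ small.

For $\epsilon>0$ the set $\{D<\epsilon\}$ is open in $\mathcal F$. To see that it is dense, let $\theta\in\mathcal F_0$. By fairness, each $\nu_i:=q_i\mu/p_i$ is a coupling, and it is equivalent to $\mu$. By Lemmas~\ref{lem:uni} and~\ref{lem:stable}, it is unimodular and stable. Apply Proposition~\ref{prop:approx} to $\nu_i$, and then Theorem~\ref{thm:corr}. Since $D$ is $1$-Lipschitz, we obtain a finite fair colouring $\theta_i$ of $\nu_i$ with $D(\theta_i)<\epsilon$.

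Rename the colours of $\theta_i$ by distinct points very close to $i$, using disjoint sets of points for different $i$. Then $\theta':=\sum_ip_i\theta_i$ is a fair colouring of $\mu$, as close to $\theta$ as we wish, and
\[
D(\theta')=\sum_ip_iD(\theta_i)<\epsilon .
\]
By the Baire Category Theorem, $\{D=0\}$ is comeagre in $\mathcal F$. Lemma~\ref{lem:dict} completes the proof.
\end{proof}

The rounding in the next proof is an approximate purification in the sense of \cite{AKRRW83}.

\begin{thm}[Factorization Theorem]\label{thm:fac}
Every stable diffuse coupling has a $1$-factorization. If the coupling is also symmetric, the factorization can be chosen so that almost every $T_z$ is, up to a null set, an involution without fixed points.
\end{thm}
\begin{proof}
Keep the notation of the previous proof. By Lemma~\ref{lem:dict} and the Baire Category Theorem, it suffices to show that each open set $\{D_0<\epsilon\}$ is dense in $\mathcal F$.

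Let $\theta\in\mathcal F_0$. Attach independent uniform variables $\zeta_Q$ to the dyadic squares $Q$ of side $2^{-n}$. For $(x,y)\in Q$, let $c_n(x,y)$ be the least colour $i$ with $\zeta_Q<\sum_{k\le i}q_k(x,y)$. Let $\theta_n$ be the random colouring given by $Z=c_n(X,Y)$, so that $D_0(\theta_n)=0$.

The variables $e_i(x,y):=\one\{c_n(x,y)=i\}-q_i(x,y)$ have mean zero, are bounded by $1$, and are independent on different squares. With $S$ ranging over the dyadic intervals of length $2^{-n}$, and for any bounded $\psi$, we obtain
\begin{align*}
\E_\zeta\int\Big(\int e_i\dd\mu_x\Big)^2\dd\alpha(x)&\le\int\sum_S\mu_x(S)^2\dd\alpha(x),\\
\E_\zeta\Big(\int\psi e_i\dd\mu\Big)^2&\le\|\psi\|_\infty^2\sum_Q\mu(Q)^2 .
\end{align*}
Both bounds tend to $0$ because $\mu$ is diffuse, and the first has an analogue for $\mu^y$. So there are realizations with $\bias(\theta_n)\to0$ and $\theta_n\to\theta$ weakly. Theorem~\ref{thm:corr} gives $\theta_n'\in\mathcal F$ with $\|\theta_n-\theta_n'\|\to0$. Hence $\theta_n'\to\theta$ and $D_0(\theta_n')\to0$, as required.

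If $\mu$ is symmetric, run both density arguments in the compact set of symmetric fair colourings. The $\nu_i$ are then symmetric and diffuse, so the symmetric forms of Proposition~\ref{prop:approx} and Theorem~\ref{thm:corr} apply. Give a square and its transpose the same variable $\zeta_Q$. This keeps the first bound above and at most doubles the second. We obtain a symmetric fair colouring with $D=D_0=0$. By symmetry, $Y=T_ZX$ implies $X=T_ZY$ a.s. Also $X\ne Y$ a.s., since $\mu$ is diffuse.
\end{proof}

\subsection{Sharpness of the cut condition}
We now show that when strong stability fails, one can add edges that destroy every decomposition. The first lemma adapts the use of asymptotically invariant sets by Jones and Schmidt \cite{JS87}.

Say that $\mu$ \emph{has levels} if for every $L$ there are maps $f_n\colon J_1\to\{1,\dots,L\}$ and $h_n\colon J_2\to\{1,\dots,L\}$ such that $\PP(f_n(X)\ne h_n(Y))\to0$ and, for each $j$, both $\one\{f_n=j\}$ and $\one\{h_n=j\}$ tend weakly in $L^2$ to $1/L$.

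\begin{lem}\label{lem:levels}
If $\mu$ is not strongly stable, there is a closed pair $(A_0,B_0)$ with $\alpha(A_0)>0$ such that the normalized restriction of $\mu$ to $A_0\times B_0$ has levels.
\end{lem}
\begin{proof}
There is an asymptotically closed sequence satisfying \eqref{eq:weak} for which $u$ is not an indicator. The pair $A_0=\{0<u<1\}$, $B_0=\{0<v<1\}$ is closed and has positive measure. Restrict everything to it.

For $s\in\{0,1\}^k$ put $P_t(s)=t^{|s|}(1-t)^{k-|s|}$. We claim that for each $k$ there are maps $f^k_n,h^k_n$ into $\{0,1\}^k$ with
\[
\PP\big(f^k_n(X)\ne h^k_n(Y)\big)\to0,\qquad\one\{f^k_n=s\}\to P_u(s),\qquad\one\{h^k_n=s\}\to P_v(s),
\]
the last two limits being weak. To pass from $k$ to $k+1$, append the coordinates $\one_{A_m}$ and $\one_{B_m}$. Letting $m\to\infty$ and then $n\to\infty$ gives the required limits. The weak topology is metrizable on bounded sets, so a diagonal choice $m=m(n)$ proves the claim.

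Order $\{0,1\}^k$ linearly, and for $0<t<1$ put $\gamma_t(s)=\lceil L\sum_{s'\le s}P_t(s')\rceil$. Each value in $\{1,\dots,L\}$ has $P_t$-probability within $\max\{t,1-t\}^k$ of $1/L$. Since $u(X)=v(Y)$, the variables $\gamma_{u(X)}(f_n^k(X))$ and $\gamma_{v(Y)}(h_n^k(Y))$ agree with probability tending to $1$. The weak limits of the indicators of their level sets tend to $1/L$ in $L^2$ as $k\to\infty$. Another diagonal choice finishes the proof.
\end{proof}

The next lemma uses Kun's idea of excluding circulations by potentials with many levels \cite{Kun21}; see also \cite{KT25}. Here the potentials must in addition be nearly constant along the edges of a prescribed coupling.

\begin{lem}\label{lem:obstruct}
Let $\alpha,\beta$ be atomless and let $\mu$ have levels. There is a diffuse coupling $\nu$ such that $(\mu+\nu)/2$ is not a mixture. For each $d\ge2$ one may instead take all conditional measures of $\nu$ to be uniform on $d$ points.
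\end{lem}
\begin{proof}
Let $W$ be $([0,1],\lambda)$ in the first case, and the uniform space on $d$ points in the second. Put $\Omega_k=J_k\times W$ for $k=1,2$, and denote both product measures by $m$. Regard functions on $J_k$ as functions on $\Omega_k$. The isomorphisms $R\colon\Omega_1\to\Omega_2$, modulo null sets, form a Polish space in the weak topology \cite[Section~1]{Kec10}. For $w\in L^1(\Omega_1)$ put
\[
\Delta_R(w):=\inf_{f,h}\Big(\E|f(X)-h(Y)|+\|h\circ R-f-w\|_{L^1(\Omega_1)}\Big),
\]
where $f$ and $h$ range over bounded functions on $J_1$ and $J_2$. This is a seminorm in $w$, bounded by $\|w\|_1$, and it is upper semicontinuous in $R$.

\emph{Step 1: a generic isomorphism.}
Let $w=\one_C-\one_{C'}$, where $C$ and $C'$ are disjoint and have equal measure. We show that $\{R:\Delta_R(w)<\epsilon\}$ is dense for every $\epsilon>0$. Fix $R_0$ and a finite partition $(Q_i)$ of $\Omega_1$ such that $w$ has a constant value $w_i$ on $Q_i$. For large $L$, take $f_n,h_n$ as in the definition of levels. Pair subsets of $\Omega_1$ with subsets of $\Omega_2$ as follows:
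\begin{align*}
Q_i\cap\{f_n=j\}\ &\longleftrightarrow\ R_0Q_i\cap\{h_n=j+w_i\}\qquad(1\le j,\ j+w_i\le L,\ \ j\le L,\ \ j+w_i\ge1),\\
C\cap\{f_n=L\}\ &\longleftrightarrow\ R_0C'\cap\{h_n=L\},\\
C'\cap\{f_n=1\}\ &\longleftrightarrow\ R_0C\cap\{h_n=1\}.
\end{align*}
The sets on the left partition $\Omega_1$, and those on the right partition $\Omega_2$. The measures of paired sets differ by $o(1)$ as $n\to\infty$. Since the spaces are atomless, some isomorphism $R_n$ maps each left set into its partner, outside an exceptional set of measure $o(1)$.

Off the exceptional set, $h_n\circ R_n-f_n$ equals $w$ on the sets of the first row. It equals $0$ on the other two sets, whose total measure is at most $1/L+o(1)$. As $f_n$ and $h_n$ are bounded by $L$, we conclude that
\[
\Delta_{R_n}(w)\le1/L+o(1),\qquad m(R_nQ_i\triangle R_0Q_i)\le2/L+o(1).
\]
This proves density.

Identify $\Omega_1$ with $[0,1]$ and let $w$ range over the nonconstant Haar functions. Their span is dense among the integrable functions of mean zero. By the Baire Category Theorem, there is $R$ with $\Delta_R(w)=0$ for every $w$ of mean zero.

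\emph{Step 2: the coupling.}
Let $\Phi(\omega)\in J_1\times J_2$ consist of the first coordinates of $\omega$ and of $R\omega$, and let $\nu$ be the image of $m$ under $\Phi$. The functions $h\circ R-f$ factor through $\Phi$. Together with the constants they approximate every element of $L^1(\Omega_1)$. So $\Phi$ is injective on a conull set. Hence almost every $\nu_x$ and $\nu^y$ is isomorphic to the measure on $W$, and $\nu$ has the required form.

Suppose that $\mu':=(\mu+\nu)/2$ is a mixture. Take a fair colouring of $\mu'$ concentrated on $\{y=T_zx\}$, and let $P_{x,y}$ be the conditional law of its colour $Z$. For $S\subseteq[0,1]$ put $g(x,y)=P_{x,y}(S)-\PP(Z\in S)$. Fairness gives $\int g(x,y)(h(y)-f(x))\dd\mu'=0$ for all bounded $f,h$. Since $|g|\le1$, it follows that
\[
\Big|\int(g\circ\Phi)\,w\dd m\Big|\le\Delta_R(w)=0\qquad\text{for all $w$ of mean zero.}
\]
Thus $g$ is $\nu$-a.e.\ constant. Letting $S$ range over rational intervals, we see that $P_{x,y}$ is one and the same measure for $\nu$-a.e.\ $(x,y)$. By Fubini's Theorem there is $z$ such that $y=T_zx$ for $\nu$-a.e.\ $(x,y)$. Then almost every $\nu_x$ is a point mass, a contradiction.
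\end{proof}

\begin{thm}[Sharpness Theorem]\label{thm:sharp}
Let $\alpha,\beta$ be atomless and let $\mu$ be a unimodular coupling. The following are equivalent.
\begin{enumerate}
\item The coupling $\mu$ is strongly stable.
\item Every unimodular coupling $\nu$ of $\alpha,\beta$ with $\mu\ll\nu$ is a mixture.
\end{enumerate}
If $\mu$ is diffuse, they are also equivalent to:
\begin{enumerate}
\item[(3)] Every diffuse coupling $\nu$ of $\alpha,\beta$ with $\mu\ll\nu$ has a $1$-factorization.
\end{enumerate}
For ergodic $\mu$, condition \textup{(1)} is strong ergodicity.
\end{thm}
\begin{proof}
Under (1), every coupling $\nu$ with $\mu\ll\nu$ is stable by Lemma~\ref{lem:stable}. So (2) and (3) follow from Theorems~\ref{thm:dec} and~\ref{thm:fac}.

Suppose that (1) fails. Take $(A_0,B_0)$ from Lemma~\ref{lem:levels}, and let $\mu_0$ be the normalized restriction of $\mu$. Let $\nu_0$ be the diffuse coupling that Lemma~\ref{lem:obstruct} gives for $\mu_0$, and put
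\[
\nu:=\mu|_{A_0^c\times B_0^c}+\alpha(A_0)\,\frac{\mu_0+\nu_0}{2}.
\]
This is a coupling of $\alpha,\beta$ with $\nu\ge\mu/2$. It is unimodular by Lemma~\ref{lem:uni}, and it is diffuse if $\mu$ is. The pair $(A_0,B_0)$ is closed for $\nu$. In a representation \eqref{eq:mix} of $\nu$, almost every $T_z$ would therefore map $A_0$ onto $B_0$ modulo null sets. Restricting these maps would make $(\mu_0+\nu_0)/2$ a mixture. Hence $\nu$ is not a mixture. The last sentence of the theorem is Lemma~\ref{lem:stable}(1).
\end{proof}

\section{Applications}\label{sec5}

\subsection{Transshipments and graphings}
Corollary~5.2 and Proposition~5.3 of \cite{YZZ26} concern the extremality and the existence of fractional transshipments. Theorem~\ref{thm:dec} gives integral counterparts for couplings.

\begin{coro}
An extreme point of the set of couplings has the form $\mu_T$, with $T$ an isomorphism, if and only if it is unimodular and stable. A Borel set $E\subseteq J_1\times J_2$ contains the graph of an isomorphism, up to a null set, if and only if it carries a unimodular stable coupling.
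\end{coro}
\begin{proof}
Each $\mu_T$ is unimodular. It is stable because every $A$ belongs to a closed pair. Conversely, a unimodular stable $\mu$ satisfies \eqref{eq:mix}. If $\mu$ is extreme, the average of $\mu_{T_z}$ over every set of positive $P$-measure equals $\mu$, so $\mu_{T_z}=\mu$ for a.e.\ $z$. If $\mu(E)=1$, then $\mu_{T_z}(E)=1$ for a.e.\ $z$.
\end{proof}

A \emph{bipartite graphing} is a locally countable Borel graph between $J_1$ and $J_2$ whose partial Borel matchings preserve measure. It is \emph{strongly ergodic} if every sequence of sets that is asymptotically invariant under these matchings is asymptotically null or conull.

\begin{coro}\label{cor:graphing}
Let $\varphi$ be a measurable fractional perfect matching of a bipartite graphing, and suppose that the graphing $\{\varphi>0\}$ is strongly ergodic. Then there is a random measurable perfect matching $\mathcal M$ with
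\[
\PP(e\in\mathcal M)=\varphi(e)\qquad\text{for almost every edge }e .
\]
\end{coro}
\begin{proof}
Let $\mu$ have first marginal $\alpha$ and conditional measures $\mu_x(\{y\})=\varphi(x,y)$. Since the graphing preserves measure, $\mu$ is a coupling with $\mu^y(\{x\})=\varphi(x,y)$. So it is unimodular. The measure on any partial matching in $\{\varphi>0\}$ is absolutely continuous with respect to $\mu$. Hence $A_n\sqcup B_n$ is asymptotically invariant whenever $(A_n,B_n)$ is asymptotically closed, and $\mu$ is strongly ergodic. By Theorem~\ref{thm:dec}, $\varphi(x,y)=P\{z:T_zx=y\}$ for a.e.\ $x$ and all $y$.
\end{proof}

\subsection{Markov chains and Markov spaces}

\begin{coro}
Let $(X_n)_{n\in\mathbb Z}$ be a stationary Markov chain on $(J,\alpha)$ such that the law $\mu$ of $(X_0,X_1)$ is stable, for instance because it has a spectral gap.
\begin{enumerate}
\item Its transitions can be realized by i.i.d.\ random automorphisms of $(J,\alpha)$ if and only if $\mu$ is unimodular.
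\item If $\mu$ is diffuse, there is a function $c$ such that the variables $Z_n:=c(X_{n-1},X_n)$ are i.i.d.\ uniform, the sequence $(Z_n)_{n\in\mathbb Z}$ is independent of $X_0$, and together with $X_0$ it determines the whole chain.
\end{enumerate}
\end{coro}
\begin{proof}
Part (1) restates Theorem~\ref{thm:dec}. For (2), take $c$ from Theorem~\ref{thm:fac}. By fairness and the Markov property, $Z_n$ is independent of $(X_k)_{k<n}$ and is also independent of $(X_k)_{k\ge n}$. So, given $X_0$, each of the sequences $(Z_n)_{n\ge1}$ and $(Z_n)_{n\le0}$ is i.i.d.\ uniform. The two are conditionally independent by the Markov property. Finally, $X_n=T_{Z_n}X_{n-1}$ and $X_{n-1}=T_{Z_n}^{-1}X_n$.
\end{proof}

\begin{exmp}
Let $d\ge2$ and $0<t<\pi$. Let $\mu$ be the rotation-invariant probability measure on pairs of points of the sphere $S^d$ at angle $t$. It is symmetric, diffuse and singular to the product measure. Its Markov operator acts on the spherical harmonics of degree $k\ge1$ by the normalized Gegenbauer polynomial evaluated at $\cos t$. These numbers have modulus less than $1$ and tend to $0$, so $\mu$ has a spectral gap. By Theorem~\ref{thm:fac}, $\mu$ has a $1$-factorization into volume-preserving involutions, each moving almost every point by the angle $t$.
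\end{exmp}

Our proof of disjointness needs atomless conditional measures. For a regular graphing, Corollary~\ref{cor:graphing} gives an exact fractional edge colouring, but its matchings may overlap. We have not settled the integral version.

\begin{ques}
Can the edges of every strongly ergodic $d$-regular bipartite graphing be partitioned, up to a null set, into $d$ measurable perfect matchings?
\end{ques}

\end{document}
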